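\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\calD}{\mathcal D}
\newcommand{\calB}{\mathcal B}
\newcommand{\calT}{\mathcal T}
\newcommand{\testbox}[2]{\begin{center}\fbox{\parbox{0.92\textwidth}{\begin{center}\textbf{#1}\end{center}#2}}\end{center}}

\begin{document}
\title{Distribution-Free Testing of Low-Degree\\ Polynomial Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
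\maketitle

\begin{abstract}
A distribution-free tester uses queries and random examples to decide whether a function belongs to a class or is $\eps$-far from it under an unknown distribution. We determine, up to a polynomial, the cost of this task for degree-$d$ polynomial threshold functions (PTFs) over $\R^n$. The answer is governed by the number of bits $\log(1/\gamma)$ in the margin $\gamma$. We prove that:
\begin{itemize}
\item Degree-$d$ PTFs with margin $\gamma$ can be tested under any distribution on $[-1,1]^n$ with $\mathrm{poly}(d,\log n,\log(1/\gamma),1/\eps)$ queries and examples. Learning the same class takes $\Omega(\binom nd)$ of them already for $\gamma=n^{-d}$.
\item For $2\le d\le n/100$, a polynomial dependence on $\log(1/\gamma)$ is necessary. With no bound on the margin a tester needs $\Omega(\binom{n+d}{d}/\eps)$ examples, however many queries it makes.
\end{itemize}
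The first result rests on a procedure that uses sign queries to evaluate a polynomial representing the function, without learning that polynomial. It implies that all degree-$d$ PTFs can be tested with $\mathrm{poly}(d,\log(n/\nu),1/\eps)$ queries and examples under any bounded distribution that has been perturbed by uniform noise of width $\nu$.
\end{abstract}

\section{Introduction}

A function $f:\R^n\to\{-1,1\}$ is a degree-$d$ \emph{polynomial threshold function} (PTF) if $f=\sign(p)$ for a real polynomial $p$ of degree at most $d$. The case $d=1$ gives the halfspaces. Such a function has $N=\binom{n+d}{d}$ parameters, and about $N/\eps$ examples are necessary and sufficient to learn it under an arbitrary distribution \cite{BEHW}.

Before paying this price, one would like to know whether a degree-$d$ PTF fits at all. Distribution-free property testing \cite{GGR,HK} formalizes this task. The tester may query $f$ at points of its choice and may draw labeled examples from an unknown distribution $\calD$. It should accept if $f$ is a degree-$d$ PTF. It should reject if $f$ is \emph{$\eps$-far}, meaning that every degree-$d$ PTF disagrees with $f$ on a set of $\calD$-measure at least $\eps$. Checking whether $O((N/\eps)\log(1/\eps))$ examples are consistent with some PTF solves the problem. We ask whether queries allow a tester to do much better.

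\medskip\noindent{\bf Related Work.}
Matulef, O'Donnell, Rubinfeld and Servedio \cite{MORS} test halfspaces with $\mathrm{poly}(1/\eps)$ queries under the Gaussian distribution and under the uniform distribution on the hypercube; see \cite{Harms,CFHS} for weaker distributional assumptions. In the distribution-free model the known results are negative. Glasner and Servedio \cite{GS} proved an $\tilde\Omega(n^{1/5})$ lower bound for halfspaces. Blais, Ferreira Pinto and Harms \cite{BFH} showed that testers for degree-$d$ PTFs that make no queries need $\Omega(N/\log N)$ examples. The closest work to ours is by Chen and Patel \cite{CP}, who showed that halfspaces over $\R^n$ need $\Omega(n/\log n)$ examples even when any finite number of queries is allowed. For $d\ge2$ we know of no earlier distribution-free tester that is substantially cheaper than learning, and of no $n^{\Omega(d)}$ lower bound that allows queries.

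The picture changes if the oracle returns real values. Arora, Bhattacharyya, Fleming, Kelman and Yoshida \cite{ABFKY} test whether a real-valued function is a degree-$d$ polynomial, distribution-free, with $\mathrm{poly}(d/\eps)$ queries. Their tester for approximate values loses a factor $2^{(2n)^{O(d)}}$ in precision. This is too much for our purposes, so we analyze a different one.

\medskip\noindent{\bf Main Results.}
Let $\wt(p)$ be the sum of the absolute values of all coefficients of $p$. Distributions are supported on $[-1,1]^n$, and queries may be arbitrary real points.

\begin{definition}
A degree-$d$ PTF $f$ has \emph{margin $\gamma$} on $\calD$ if $f=\sign(p)$ for some $p\neq0$ of degree at most $d$ with $|p(x)|\ge\gamma\cdot\wt(p)$ for $\calD$-almost every $x$. An \emph{$(\eps,\gamma)$-tester} accepts every such pair $(f,\calD)$ with probability at least $2/3$. It rejects with probability at least $2/3$ whenever $f$ is $\eps$-far under $\calD$ from all degree-$d$ PTFs, whatever their margin.
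\end{definition}

Our first theorem gives a tester whose cost is polynomial in the degree and polylogarithmic in the dimension and the margin.

\begin{theorem}\label{thm:upper}
For all $n,d\ge1$ and $\eps,\gamma\in(0,1)$ there is an $(\eps,\gamma)$-tester for degree-$d$ PTFs that uses $\mathrm{poly}(d,\log n,\log(1/\gamma),1/\eps)$ queries and examples.
\end{theorem}

The margin condition is a bound on precision. Suppose that $p$ has $b$-bit integer coefficients, that examples have $b$-bit coordinates, and that $p$ does not vanish on them. Then $\log(1/\gamma)=O(d(b+\log n))$. The condition does not make learning easy. Polynomials with $\pm1$ coefficients give every labeling to the indicator vectors of the $d$-subsets of $[n]$, with margin at least $n^{-d}$, so a learner needs $\Omega(\binom nd)$ queries and examples. A small perturbation of the distribution makes the condition unnecessary:

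\begin{corollary}\label{cor:smooth}
Let $0<\nu\le1/2$. Let $\calD$ be the law of $x+e$, where $x$ has an arbitrary unknown distribution on $[-\frac12,\frac12]^n$ and $e$ is independent and uniform on $[-\nu,\nu]^n$. The class of all degree-$d$ PTFs can be tested under $\calD$ with $\mathrm{poly}(d,\log(n/\nu),1/\eps)$ queries and examples.
\end{corollary}

Our second theorem shows that precision is the right parameter.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large, $2\le d\le n/100$ and $\eps\le1/4$.
\begin{enumerate}
\item[(i)] A distribution-free tester for the class of all degree-$d$ PTFs, with any finite bound on its number of queries, needs $\Omega(N/\eps)$ examples.
\item[(ii)] For $\gamma\le n^{-4d}$, an $(\eps,\gamma)$-tester needs $\Omega\big(\min\{\binom{n-1}{d-1}^{1/2},\log(1/\gamma)\}\big)$ queries and examples in total.
\end{enumerate}
\end{theorem}

Part (i) is tight up to the factor $\log(1/\eps)$. In the range of part (ii) we have $\binom{n-1}{d-1}\ge(n/d)^{d/2}\ge N^{1/4}$. So in that range, for constant $\eps$, the cost of testing is
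\[\min\{N,\ \log(1/\gamma)\}^{\Theta(1)}.\]
We count only queries and examples, and place no bound on running time. We have not tried to optimize the exponent in Theorem~\ref{thm:upper}, which is large.

Both proofs start from the idea behind the dictator tests of Diakonikolas, O'Donnell, Servedio and Wu \cite{DOSW}, who used it to prove hardness of agnostic learning. Opposite labels at two points an exponentially small distance $\delta$ apart force a polynomial to nearly vanish. Anti-concentration turns near-vanishing into near-identities among coefficients, and $\delta$ is small enough to absorb every loss along the way. For a tester this is inexpensive, since binary search produces such a pair with about $\log(1/\delta)$ queries.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:pre} collects the algebraic facts we need. Section~\ref{sec:overview} sketches the case of halfspaces and outlines the general arguments. Sections~\ref{sec:upper} and~\ref{sec:lower} prove Theorems~\ref{thm:upper} and~\ref{thm:lower}.

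\medskip\noindent{\bf Notational Preliminaries:}
Logarithms are to base 2, $\sign(0)=1$, and all functions are Borel. A \emph{Gaussian} is a draw from $N(0,I)$, and $\|h\|_2$ is the $L^2$ norm under this distribution. Roots are listed with multiplicity. All implied constants are absolute.

\section{Algebraic preliminaries}\label{sec:pre}

\begin{fact}[Landau's inequality]\label{fact:landau}
A monic $h\in\C[y]$ with roots $y_j$ satisfies $\prod_j\max(1,|y_j|)\le\wt(h)$.
\end{fact}

The next fact follows by writing $h$ as a product of linear factors.

\begin{fact}\label{fact:far}
If $h\in\C[s]$ has degree at most $k$ and no root at distance less than $\kappa$ from $s_0$, then $|h(s)|\le(1+|s-s_0|/\kappa)^k\,|h(s_0)|$ for all $s\in\C$.
\end{fact}

\begin{fact}\label{fact:split}
Let $P(y,z)$ be a polynomial that is monic in $y$. Split the roots of $P(\cdot,z_0)$ into two groups with no value in common. For complex $z$ near $z_0$ the roots of $P(\cdot,z)$ split accordingly, and the product of $1-y_j$ over the first group is holomorphic in $z$.
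\end{fact}

Indeed, the power sums of the first group are integrals of $y^k\,\partial_yP/(2\pi iP)$ over a fixed contour.

\begin{fact}\label{fact:hermite}
A polynomial $H$ of degree at most $k\ge1$ in $l$ variables has $\wt(H)\le((l+1)k)^k\|H\|_2$.
\end{fact}

As in \cite{DOSW}, this comes from the Hermite expansion. It has at most $(l+1)^k$ terms, each coefficient is at most $\|H\|_2$, and each basis polynomial has weight at most $k^k$.

For Theorem~\ref{thm:lower}(i) only, we use the generalized trisecant lemma \cite[Proposition 2.6]{CC}. Applied to the Veronese variety, it reads as follows.

\begin{theorem}\label{thm:trisecant}
Let $T\le\binom{k+d}{d}-k-1$. Every $T$-tuple of points of $\mathbb P^k(\C)$ outside a proper Zariski-closed set has the following properties. The points impose independent conditions on forms of degree $d$. The degree-$d$ forms that vanish at all of them have no other common zero, and at each of the points the differentials of these forms have rank $k$.
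\end{theorem}

\section{Overview of our arguments}\label{sec:overview}

This section is informal, and the later proofs do not depend on it. We begin with halfspaces.

\medskip\noindent{\bf Sketch for $d=1$.}
Draw $O(1/\eps)$ examples and accept if their labels agree. Otherwise we hold a positive example $a$ and a negative example $x$. Suppose $f=\sign(p)$. Given $z$, the point $x+\lambda z$ is still negative when $\lambda$ is far below the margin. Binary search, as in Baum's query algorithm \cite{Baum}, locates the sign change on the segment from this point to $a$. Its position reveals $p(x+\lambda z)/p(a)$. By linearity we can then compute $p(z)/p(a)$ to high precision, at a cost logarithmic in that precision.

For an arbitrary $f$ the same steps compute \emph{some} function $g(z)$. We test that $g$ is nearly affine, self-correct it at fresh examples, and compare signs with $f$. Soundness does not depend on how $g$ was obtained.

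\medskip\noindent{\bf Overview of the proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}.}
For higher degree we keep this plan, and the difficulty is to define $g$. Signs do not determine $p$, since they cannot see a positive factor. Moreover, $p$ may be close to many different products at different scales. We therefore aim for an approximate factor $q$ of $p$ that has the right sign on most of $\calD$. There are three steps.

First we pass a curve through some examples and many Gaussians, and join it to a base point $a$. On the resulting surface $p$ has few coefficients. We collect zeros by binary search until they supply no new linear information. This singles out a set of roots of $p$ along each line of the surface. A parity argument shows that the corresponding factor has the right sign at the examples, and Cauchy's formula shows that it is nearly a polynomial along the curve.

Next, anti-concentration shows that this factor comes from one of $2^d$ polynomials on $\R^n$. This is a numerical counterpart of the restriction arguments used in black-box factorization \cite{KT}. Since there are so few candidates, what holds at the nodes of the curve holds at most points.

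At this stage we can produce, for most $z$, a list of numbers that includes an approximation to $q(z)$. We pick out the right one by guessing the value of $q$ at one random point, as in local list decoding \cite{STV}. All guesses share the same queries.

For Theorem~\ref{thm:lower} we use examples $(x,h(x)\pm\delta)$ on the two sides of a graph, modeled on the test distribution of \cite{DOSW}. In one case $h$ is a random polynomial. In the other it also carries a tiny random perturbation, which no PTF can follow. As in \cite{CP}, the difference lies at a scale that the queries cannot reach.

\section{Testing PTFs of bounded precision: Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Let $L=\lceil\max\{L_0,d,1/\eps,\log n,\log(1/\gamma)\}\rceil$ for a large constant $L_0$. The notation $o(1)$ refers to $L\to\infty$. We set
\begin{gather*}
m=L^9,\quad K=L^{11},\quad D=Kd,\quad \eta=L^{-7},\quad B=2^{L^2},\quad W=2^{L^{13}},\quad \Gamma=2^{L^{52}},\\
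\tau=2^{-L^3},\quad \beta=2^{-L^5},\quad \lambda=2^{-L^{14}},\quad \rho=2^{-L^{38}},\quad \delta=2^{-L^{55}}.
\end{gather*}
Most of the work goes into the following statement, proved in Sections~\ref{sec:curve}--\ref{sec:advice}.

\begin{proposition}[Values from signs]\label{prop:values}
There is a procedure that, for any $f$, draws $m+1$ examples and a random seed, and thereby defines at most $2^{2L^5}$ functions $g_\alpha:\R^n\to[-2B,2B]$. All of them together can be evaluated at a given point with $L^{O(1)}$ queries to $f$. If $f$ is a degree-$d$ PTF with margin $\gamma$ on $\calD$, then with probability $1-o(1)$ there are an index $\alpha$ and a polynomial $q$ of degree at most $d$ with
\[\Pr_{x\sim\calD}\big[f(x)q(x)<3/B^2\big]\le L^{-5},\qquad \Pr_{z\text{ Gaussian}}\big[|g_\alpha(z)-q(z)|>2^{-L^4}\big]\le L^{-5}.\]
\end{proposition}

\subsection{The test}

Let $t_k=k2^{-L}$ for $0\le k\le d$. Let $\ell_k$ be the Lagrange weights with $\sum_k\ell_kh(t_k)=h(1)$ for all univariate $h$ of degree at most $d$; note that $|\ell_k|\le B$. Define
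\[Ag(x,w)=\sum_{k=0}^d\frac{\ell_k}{2}\Big(g\big(t_kx+\sqrt{1-t_k^2}\,w\big)+g\big(t_kx-\sqrt{1-t_k^2}\,w\big)\Big).\]
If $g$ is a polynomial of degree at most $d$, the bracket is a polynomial of degree at most $d$ in $t_k$, so $Ag(x,w)=g(x)$. Let $\calB=\{x:\|x\|_\infty\le2^{L/4}\}$. By Fact~\ref{fact:tv},
\begin{equation}\label{eq:tv}
\text{for $x\in\calB$ and Gaussian $w$, each point read by $Ag(x,w)$ is $2^{-L/5}$-close to a Gaussian}
\end{equation}
in total variation.

\testbox{$\calT$: Distribution-Free Test for degree-$d$ PTFs}{
{\bf Input:} Queries to $f$ and examples from $\calD$.
\begin{enumerate}
\item Set up the functions $g_\alpha$ of Proposition~\ref{prop:values}.
\item Perform $L^9$ trials. In each, draw Gaussians $z,w$ and a fresh example $x\sim\calD$. The index $\alpha$ \emph{passes} the trial if
\[|Ag_\alpha(z,w)-g_\alpha(z)|\le\tau\quad\text{and}\quad f(x)\cdot Ag_\alpha(x,w)\ge2/B^2.\]
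\item Accept iff some $\alpha$ fails at most an $L^{-3}/2$ fraction of the trials.
\end{enumerate}}

The test uses $L^{O(1)}$ queries and examples, so Theorem~\ref{thm:upper} follows from the next two lemmas.

\begin{lemma}[Completeness]
If $f$ is a degree-$d$ PTF with margin $\gamma$ on $\calD$, then $\calT$ accepts with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Take $\alpha$ and $q$ from Proposition~\ref{prop:values}. A trial reads $g_\alpha$ at $O(L)$ points. By \eqref{eq:tv}, with probability $1-O(L^{-4})$ it is within $2^{-L^4}$ of $q$ at all of them and $f(x)q(x)\ge3/B^2$. In that case $\alpha$ passes. Now apply Markov's inequality to the fraction of failed trials.
\end{proof}

\begin{lemma}[Soundness]
If $f$ is $\eps$-far from all degree-$d$ PTFs, then $\calT$ rejects with probability $1-o(1)$.
\end{lemma}
\begin{proof}
We show that every $g:\R^n\to[-2B,2B]$ fails a trial with probability more than $L^{-3}$. The lemma then follows from a Chernoff bound, since $2^{2L^5}e^{-L^6/8}=o(1)$. Suppose that some $g$ fails with probability at most $L^{-3}$. We use the matrix argument of Rubinfeld and Sudan \cite{RS}, with medians in place of majorities as in \cite{KMS,ABFKY}.

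Write
\[Rg(x,w):=Ag(x,w)-g(x)=\sum_{j=0}^{J}\omega_j\,g(x\cos\theta_j+w\sin\theta_j),\]
where $J=2d+2$, $\theta_0=0$, $\omega_0=-1$ and $\sum_j|\omega_j|\le B^2$. Fix $x,w\in\calB$, draw Gaussians $w',w''$, and put
\[x_{ij}=(x\cos\theta_j+w\sin\theta_j)\cos\theta_i+(w'\cos\theta_j+w''\sin\theta_j)\sin\theta_i.\]
Row $i$ gives $\sum_j\omega_jg(x_{ij})=Rg(x\cos\theta_i+w'\sin\theta_i,\ w\cos\theta_i+w''\sin\theta_i)$. For $i\ge1$ the two arguments are independent, and by \eqref{eq:tv} they are nearly Gaussian. So with probability $1-O(L^{-2})$ all these row sums have absolute value at most $\tau$, and then
\begin{equation}\label{eq:matrix}
\Big|\sum_{i\ge1}\sum_{j\ge0}\omega_i\omega_j\,g(x_{ij})\Big|\le B^2\tau.
\end{equation}

We use \eqref{eq:matrix} twice. First let $w$ be Gaussian too. Then \eqref{eq:matrix} says that $Ag(x,w')$ is within $B^2\tau$ of $\sum_{i,j\ge1}\omega_i\omega_jg(x_{ij})$. This sum is symmetric in $w$ and $w'$, so the same holds for $Ag(x,w)$ with probability $1-O(L^{-2})$. Let $\hat g(x)$ be the least median of $Ag(x,w)$ over $w$, defined for all $x\in\R^n$. Independent copies $Y,Y'$ of a random variable satisfy $\Pr[|Y-\mathrm{med}\,Y|>t]\le2\Pr[|Y-Y'|>t]$. Therefore
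\begin{equation}\label{eq:median}
\Pr_w\big[|Ag(x,w)-\hat g(x)|>2B^2\tau\big]=O(L^{-2})\qquad\text{for every }x\in\calB.
\end{equation}

Next fix $x,w\in\frac12\calB$, so that every $x_{0j}$ lies in $\calB$. The sum in \eqref{eq:matrix} equals
\[\sum_{j\ge0}\omega_j\,Ag(x_{0j},\ w'\cos\theta_j+w''\sin\theta_j).\]
With probability $1-O(1/L)>0$, inequality \eqref{eq:matrix} holds and each value of $Ag$ here is within $2B^2\tau$ of $\hat g(x_{0j})$. Hence
\begin{equation}\label{eq:everywhere}
|R\hat g(x,w)|\le3B^4\tau\qquad\text{for all }x,w\in\tfrac12\calB.
\end{equation}
We have $|\hat g|\le2B^3$, and a Gaussian leaves $\frac12\calB$ with probability $\exp(-2^{\Omega(L)})$. Thus $\|R\hat g\|_2\le4B^4\tau$.

The operator $h\mapsto\E_wRh(\cdot,w)$ multiplies the degree-$l$ Hermite component of $h$ by $\sum_k\ell_kt_k^l-1$. For $l>d$ the interpolation error formula gives
\[1-\sum_k\ell_kt_k^l=\prod_k(1-t_k)\cdot h_{l-d-1}(t_0,\dots,t_d,1)\ge\tfrac12,\]
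where $h_{l-d-1}$ is the complete homogeneous symmetric polynomial. So the projection $q$ of $\hat g$ onto degree at most $d$ satisfies $\|\hat g-q\|_2\le8B^4\tau$.

Fix $x\in[-1,1]^n$. By Chebyshev's inequality and \eqref{eq:tv}, some $w\in\frac12\calB$ has $|\hat g-q|\le B^5\tau$ at all points read by $A\hat g(x,w)$. Since $Rq=0$, \eqref{eq:everywhere} gives $|\hat g(x)-q(x)|\le2B^7\tau$. By \eqref{eq:median}, $|Ag(x,w)-q(x)|\le1/B^2$ for at least half of the Gaussians $w$. Hence a trial whose example has $f(x)q(x)\le0$ is failed with probability at least $1/2$. So $f$ and $\sign(q)$ disagree on measure at most $2L^{-3}<\eps$, a contradiction.
\end{proof}

\subsection{Collecting zeros along a curve}\label{sec:curve}

We turn to Proposition~\ref{prop:values}. The procedure draws examples $a,x_1,\dots,x_m$ once and for all. We may assume $f(a)=1$, since otherwise it works with $-f$ and negates its final outputs.

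Let $\psi(y,s)$ be the vector of monomials $y^ks^l$ with $0\le k\le d$ and $0\le l\le D$. For a finite list $Z$ of points of $\R^2$ define
\[M_Z=\mathrm{Id}+\delta^{-2}\sum_{u\in Z}\psi(u)\psi(u)^{\top},\qquad r_Z(y,s)=\psi(y,s)^{\top}M_Z^{-1}\psi(y,s).\]
This is a real polynomial, positive on $\R^2$. It is small where all polynomials of bounded norm that nearly vanish on $Z$ are small. Let $\Sigma=\{\Gamma^{-3k}:1\le k\le(d+1)^2\}$ and $G=\{0,m+1,m+2,\dots,K\}$.

\testbox{Procedure {\sc Curve}}{
{\bf Input:} Points $z_i\in\R^n$ for $i\in G$.
\begin{enumerate}
\item Draw $\xi$ uniformly from $[0,\lambda]$. Let $c$ be the polynomial curve of degree at most $K$ with $c(i)=x_i$ for $1\le i\le m$ and $c(i+\xi)=z_i$ for $i\in G$. The \emph{label} of $(y,s)$ is $f\big(a+(c(s)-a)/y\big)$. Let $Z$ be empty.
\item Begin a round by drawing a fresh $\xi'$ uniformly from $[0,\lambda]$. For every $s=i+\xi'$ with $1\le i\le m$, every $\sigma\in\Sigma$, and every maximal interval of $\{y\in[1,B+1]:r_Z(y,s)\ge\sigma\}$, query the labels at the two endpoints.
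\item If some interval has different labels at its endpoints, use binary search to shrink it to such an interval of length at most $\delta$. Add one point $(y,s)$ of it to $Z$ and return to Step 2.
\item Otherwise put $r=r_Z$. For $m<i\le K$, output the set $Y_i$ of complex roots of $r(\cdot,i+\xi)$.
\end{enumerate}}

On $[1,B+1]\times[0,K+1]$ both $\|\psi\|$ and $\|\partial_y\psi\|$ are at most $W$. The next lemma uses the determinant potential familiar from online learning \cite{CCG}.

\begin{lemma}\label{lem:stop}
For every $f$ and every input, {\sc Curve} stops after $O(L^{68})$ rounds and makes $L^{O(1)}$ queries. Each $Y_i$ has at most $2d$ elements.
\end{lemma}
\begin{proof}
A point $u$ is added only if $r_Z(u)\ge\min\Sigma\ge\delta^2$. Adding it multiplies $\det M_Z$ by $1+r_Z(u)/\delta^2\ge2$. The matrix has dimension $O(L^{13})$, so $2^{|Z|}\le(1+|Z|W^2/\delta^2)^{O(L^{13})}$. This bounds $|Z|$. The other claims hold because $r_Z(\cdot,s)$ is a nonzero polynomial of degree at most $2d$ for real $s$.
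\end{proof}

For the rest of the proof of Proposition~\ref{prop:values}, assume that $f=\sign(p)$ wherever $p\ne0$, that $\wt(p)=1$, and that $|p|\ge\gamma$ at all examples. In particular $\gamma\le p(a)\le1$. Define
\[P(y,z)=\frac{y^d}{p(a)}\,p\Big(a+\frac{z-a}{y}\Big)=\prod_{j=1}^d\big(y-y_j(z)\big).\]
The coefficient of $y^{d-k}$ has degree at most $k$ in $z$. Also $\wt(P)\le3^d/\gamma$ and $P(1,z)=p(z)/p(a)$. By Fact~\ref{fact:landau}, for $z\in\C^n$ and $S\subseteq[d]$,
\begin{equation}\label{eq:landau}
\Big|\prod_{j\in S}(1-y_j(z))\Big|\le\frac{6^d}{\gamma}\max(1,\|z\|_\infty)^d.
\end{equation}
If $\|z\|_\infty\le L$, then these products and the roots themselves have absolute value at most $B$.

We analyze a run in which the $z_i$ are independent Gaussians. With probability $1-o(1)$ they all satisfy $\|z_i\|_\infty\le L$, and our deterministic estimates assume this. For $|s|\le K+1$, the Lagrange basis polynomials of the nodes, the coordinates of $c$, and their derivatives are all $2^{O(K\log K)}\le W$. Put $F(y,s)=P(y,c(s))$. Then $F$ is a combination of the entries of $\psi$, and $\wt(F)\le W$. For $y\ge1$ the label of $(y,s)$ is the sign of $F(y,s)$ unless $F(y,s)=0$.

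Each point of $Z$ is therefore within $\delta$, in the $y$ direction, of a zero of $F$. Hence $|F|\le W^2\delta$ on $Z$. Identifying $F$ with its coefficient vector, we get $F^\top M_ZF\le W^2+|Z|W^4\le W^5$. By Cauchy--Schwarz,
\begin{equation}\label{eq:rlower}
r(y,s)\ge F(y,s)^2/W^5\qquad\text{for all }(y,s)\in\R^2.
\end{equation}

We write $y_j$ for $y_j(c(s))$ when $s$ is understood. For $0\le k\le d$, let $e_k(s)$ be the $k$th elementary symmetric function of $r(y_1,s),\dots,r(y_d,s)$. By symmetry it is a polynomial in $s$. Since $y_j=O(|s|^K)$ as $s\to\infty$, its degree is at most $4dD$. Let $E$ be the set of zeros of those $e_k$ that are not identically zero, so $|E|\le4L^{14}$. Put
\[\Omega=\{s\in\C:|s|\le1/\rho,\ \dist(s,E)\ge\rho\}.\]
Call $s\in[0,K+1]$ \emph{good} if $\dist(s,E)\ge\lambda^2$. Good points lie in the interior of $\Omega$. From now on $\xi'$ is the shift used in the last round.

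\begin{lemma}\label{lem:good}
With probability $1-o(1)$, all points $i+\xi'$ with $1\le i\le m$ and all points $i+\xi$ with $i\in G$ are good.
\end{lemma}
\begin{proof}
A uniform shift in $[0,\lambda]$ that is independent of $E$ moves some integer in $[0,K]$ to within $\lambda^2$ of $E$ with probability at most $2(K+1)|E|\lambda$. In each round, the shift is independent of the set $E$ defined by the current $r_Z$. A union bound over rounds handles $\xi'$.

The final set $E$ depends on $\xi$ only through $c$. Given the examples, $c$ is determined by $(c(i))_{i\in G}$. For fixed $\xi$ this vector is the image of $(z_i)_{i\in G}$ under an affine map whose entries are within $KW\lambda$ of those of the identity map. By Fact~\ref{fact:tv} it is within $o(1)$ of a standard Gaussian in total variation, uniformly in $\xi$. So $(c,\xi)$ is within $o(1)$ of an independent pair, and the same bound applies.
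\end{proof}

\begin{lemma}[A gap]\label{lem:gap}
There is $\sigma\in\Sigma$ such that $|r(y_j,s)|\ne\sigma$ for all $s\in\Omega$ and all $j$.
\end{lemma}
\begin{proof}
Fix $s_0\in\Omega$ and consider the nonzero terms $|e_k(s_0)|\sigma^{d-k}$. For any two of them, at most one $\sigma\in\Sigma$ puts their ratio in $[1/\Gamma,\Gamma]$. There are fewer than $|\Sigma|$ pairs. So for some $\sigma\in\Sigma$, one term exceeds every other by a factor $\Gamma$.

By Fact~\ref{fact:far}, each $|e_k|$ varies over $\Omega$ by a factor of at most $(1+2/\rho^2)^{4dD}\le\Gamma^{1/3}$. Thus the same term exceeds the sum of the others at every $s\in\Omega$. It follows that $\prod_j(X-r(y_j,s))=\sum_k(-1)^ke_k(s)X^{d-k}$ has no zero with $|X|=\sigma$.
\end{proof}

Fix this $\sigma$. For $s\in\Omega$, call the root $y_j$ \emph{selected} if $|r(y_j,s)|<\sigma$, and define
\[\Phi(s)=\prod_{j\text{ selected}}(1-y_j).\]
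By Lemma~\ref{lem:gap} and Fact~\ref{fact:split}, $\Phi$ is holomorphic on a neighborhood of $\Omega$. By \eqref{eq:landau}, $|\Phi(s)|\le W\max(1,|s|)^D$.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[(a)] If $1\le i\le m$ and $s=i+\xi'$ is good, then $f(x_i)\Phi(s)\ge4/B^2$.
\item[(b)] If $m<i\le K$ and $s=i+\xi$ is good, then every root selected at $s$ is within $\beta$ of $Y_i$.
\item[(c)] If $D<k\le KD$ and $s_0,\dots,s_k$ are good, with repetitions allowed, then the divided difference $\Phi[s_0,\dots,s_k]$ has absolute value at most $\rho^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\|c(s)-x_i\|_\infty\le W\lambda$, so $f(x_i)F(1,s)\ge\gamma/2$. Consider the intervals examined for $s$ and $\sigma$ in the last round. No endpoint is a root of $F(\cdot,s)$, since an endpoint is $1$, or $B+1$, or a point where $r=\sigma$. The two endpoints of each interval have the same label, so each interval contains an even number of roots. The roots in these intervals are exactly the unselected real roots larger than $1$. The unselected non-real roots come in conjugate pairs. Hence the product of $1-y_j$ over the unselected roots is positive. It is at most $B$, and its product with $\Phi(s)$ is $F(1,s)$. So $f(x_i)\Phi(s)\ge\gamma/(2B)\ge4/B^2$.

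(b) All roots have absolute value at most $B$, so $|F(B+1,s)|\ge1$. By \eqref{eq:rlower}, $r(B+1,s)\ge W^{-5}$. If a selected root were farther than $\beta$ from $Y_i$, Fact~\ref{fact:far} would give $r(B+1,s)\le(1+(2B+1)/\beta)^{2d}\sigma<W^{-5}$.

(c) By the residue theorem,
\[\Phi[s_0,\dots,s_k]=\frac1{2\pi i}\oint_{\partial\Omega}\frac{\Phi(\zeta)\,d\zeta}{\prod_{l=0}^k(\zeta-s_l)}.\]
On $\partial\Omega$ we have $|\zeta-s_l|\ge\lambda^2/2$, and hence $|\zeta-s_l|\ge\lambda^3(1+|\zeta|)$. Since $k+1\ge D+2$, the integrand is at most $W\lambda^{-3(k+1)}(1+|\zeta|)^{-2}$ in absolute value. The boundary lies on $|E|$ circles of radius $\rho$ and on the circle $|\zeta|=1/\rho$. The result is therefore at most $W\lambda^{-3(KD+1)}(|E|+1)\rho=2^{O(L^{37})}\rho\le\rho^{1/2}$.
\end{proof}

\subsection{From the curve to a polynomial on $\R^n$}\label{sec:global}

Let $S$ be a set of values of roots of $P(\cdot,z_0)$ that is closed under conjugation. We take each value with its full multiplicity. Fact~\ref{fact:split} gives a holomorphic function near $z_0$, namely the product of $1-y_j(z)$ over this group. Write its Taylor series as $\sum_{l\ge0}\Phi_{S,l}(z-z_0)$, where $\Phi_{S,l}$ is a real homogeneous polynomial of degree $l$. Put
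\[q_S(z)=\sum_{l\le d}\Phi_{S,l}(z-z_0).\]
There are at most $2^d$ polynomials $q_S$, and they depend only on $p$, $a$ and $z_0$.

\begin{lemma}\label{lem:global}
With probability $1-o(1)$, some $q=q_S$ has both of the following properties.
\begin{enumerate}
\item[(a)] $f(x_i)q(x_i)\ge3/B^2$ for $1\le i\le m$.
\item[(b)] For $m<i\le K$, the value $q(z_i)$ is within $\beta$ of a product $\prod_{j\in S_i}(1-y_j(z_i))$ all of whose roots are within $\beta$ of $Y_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the examples, $\xi$ and $z_0$. The curve $c$ is then an affine function of the Gaussians $z_{m+1},\dots,z_K$. These parametrize all curves of degree at most $K$ with $c(\xi)=z_0$ and $c(i)=x_i$ for $1\le i\le m$. Let $H_{S,k}$ be the coefficient of $(s-\xi)^k$ in $\sum_l\Phi_{S,l}(c(s)-z_0)$. Only terms with $l\le k$ contribute, so $H_{S,k}$ is a polynomial of degree at most $k$ in these Gaussians. By Theorem~\ref{thm:cw} and a union bound, with probability $1-o(1)$ the actual curve satisfies
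\[\|H_{S,k}\|_2\le\lambda^{-k}|H_{S,k}(c)|\qquad\text{for all $S$ and all }1\le k\le KD.\]
Assume this and the conclusion of Lemma~\ref{lem:good}. Let $S$ be the set of roots selected at $s=\xi$. Then $H_{S,k}(c)$ is the $k$th Taylor coefficient of $\Phi$ at $\xi$. By Lemma~\ref{lem:phi}(c) and Fact~\ref{fact:hermite},
\begin{equation}\label{eq:H}
\wt(H_{S,k})\le2^{O(L^{37})}\rho^{1/2}\le\rho^{1/3}\qquad\text{for }D<k\le KD.
\end{equation}

We claim that $|\Phi_{S,l}(v)|\le\rho^{1/4}$ whenever $d<l\le D$ and $v\in\C^n$ has $\|v\|_\infty\le1$. Put $k=l(K-m)$. Since $K>(d+1)m$, we have $D<k\le KD$. Consider the complex curves
\[c_u(s)=c(s)+u\,(s-\xi)^{K-m}\prod_{i=1}^m(s-i)\cdot v,\qquad u\in\C.\]
They satisfy the same constraints as $c$, and for $|u|=1$ their parameters have absolute value at most $W$. So \eqref{eq:H} gives $|H_{S,k}(c_u)|\le W^k\rho^{1/3}\le\rho^{1/4}$ on the unit circle. The same bound then holds for the coefficient of $u^l$ in $H_{S,k}(c_u)$. Every term containing $u^l$ is already divisible by $(s-\xi)^k$, and $c(s)-z_0$ vanishes at $\xi$. That coefficient is therefore exactly $\prod_{i=1}^m(\xi-i)^l\cdot\Phi_{S,l}(v)$. The product has absolute value at least $1$, which proves the claim.

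Let $T$ be the degree-$D$ Taylor polynomial of $\Phi$ at $\xi$. It is the truncation of $\sum_{l\le D}\Phi_{S,l}(c(s)-z_0)$. The terms with $l\le d$ contribute exactly $q_S(c(s))$, which has degree at most $D$. By the claim, the sum of the other terms is at most $D(2W)^D\rho^{1/4}$ on the circle $|s-\xi|=1$, and so are its Taylor coefficients. Hence $|T-q_S\circ c|\le\rho^{1/5}$ on $[0,K+1]$. Also
\[\Phi(s)-T(s)=(s-\xi)^{D+1}\,\Phi[\xi,\dots,\xi,s],\]
with $\xi$ repeated $D+1$ times. So Lemma~\ref{lem:phi}(c) gives
\begin{equation}\label{eq:close}
|\Phi(s)-q_S(c(s))|\le2\rho^{1/5}\qquad\text{for every good }s.
\end{equation}
Together with Lemma~\ref{lem:phi}(b), this proves (b).

For (a), choose $D+1$ good points of $[0,1]$ at mutual distance at least $1/(2D)$. By \eqref{eq:close}, $|q_S\circ c|\le2W$ at these points. Interpolation then bounds the derivative of $q_S\circ c$ on $[0,K+1]$ by $W^3$. Thus $q_S(x_i)$ is within $W^3\lambda+2\rho^{1/5}\le1/B^2$ of $\Phi(i+\xi')$, and Lemma~\ref{lem:phi}(a) applies.
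\end{proof}

Different runs may lead to different polynomials. We now show that one polynomial serves for most points.

Let {\sc Roots}$(z)$ pick $i\in\{m+1,\dots,K\}$ uniformly, run {\sc Curve} with $z_i=z$ and fresh Gaussians as the other inputs, and return $Y_i$. To form the \emph{value list} $\Lambda(z)$, pool the outputs of $L^{10}$ independent runs of {\sc Roots}$(z)$. Then list the real parts of all products of at most $d$ factors $1-y$, with $y$ taken from the pool and repetitions allowed. The empty product is included, so $1\le|\Lambda(z)|\le2^{L^2}$.

\begin{lemma}\label{lem:lists}
With probability $1-o(1)$ over $a,x_1,\dots,x_m$, there is a polynomial $q$ of degree at most $d$ such that:
\begin{enumerate}
\item[(a)] $\Pr_{x\sim\calD}[f(x)q(x)<3/B^2]\le\eta$.
\item[(b)] With probability at least $1-2\eta$ over a Gaussian $z$ and the runs, $|q(z)|\le2B$ and $\Lambda(z)$ has an element within $B^2\beta$ of $q(z)$.
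\end{enumerate}
\end{lemma}
\begin{proof}
Given the examples, call a root $y_j(z)$ \emph{popular} if it lies within $\beta$ of the output of {\sc Roots}$(z)$ with probability at least $L^{-9}$. Say that a polynomial $q$ is \emph{visible} at $z$ if $q(z)$ is within $\beta$ of a product $\prod_{j\in S'}(1-y_j(z))$ over popular roots. These notions depend only on $f$, $p$ and the examples.

Draw the examples and make one run of {\sc Curve} on Gaussians. Each of the following holds with probability $1-o(1)$.
\begin{itemize}
\item Every $q_S$ that violates (a) has $f(x_i)q_S(x_i)<3/B^2$ for some $i\le m$. The $x_i$ are independent of $a$ and $z_0$, so this fails with probability at most $2^d(1-\eta)^m$.
\item Every $q_S$ that is invisible on Gaussian measure more than $\eta$ is invisible at more than an $\eta/2$ fraction of $z_{m+1},\dots,z_K$. Conditioned on the examples and $z_0$, this fails with probability at most $2^de^{-\eta(K-m)/8}$.
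\item For at most an $\eta/2$ fraction of the indices $i>m$, an unpopular root $y_j(z_i)$ is within $\beta$ of $Y_i$. For uniform $i$ the pair $(z_i,Y_i)$ is distributed as a Gaussian $z$ together with the output of {\sc Roots}$(z)$. So the expected fraction is at most $dL^{-9}\le\eta/L$, and Markov's inequality applies.
\end{itemize}
When all three hold, the polynomial $q$ of Lemma~\ref{lem:global} satisfies (a) and is visible on Gaussian measure at least $1-\eta$. The existence of such a polynomial is a property of the examples alone.

Finally, suppose $q$ is visible at $z$ and $\|z\|_\infty\le L$. Then $|q(z)|\le2B$. With probability at least $1-de^{-L}$, every popular root is within $\beta$ of the pool. By \eqref{eq:landau}, replacing the roots in a product by these approximations changes it by at most $2^dB\beta$. This gives (b).
\end{proof}

\subsection{Choosing from the lists}\label{sec:advice}

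\begin{proof}[Proof of Proposition~\ref{prop:values}]
The seed consists of a Gaussian $b$, a uniform angle $\varphi$, and independent coins for computing $2d+1$ value lists. The index $\alpha$ ranges over the multiples of $\beta$ in $[-2B,2B]$. On input $z$, let
\[u(\theta)=b\cos(\theta-\varphi)+z\sin(\theta-\varphi),\]
and compute $\Lambda(u(\theta))$ at the $2d+1$ multiples of $2\pi/(2d+1)$. Each choice of one element from every list interpolates to a trigonometric polynomial of degree at most $d$, which we call a \emph{candidate}. There are at most $2^{3L^3}$ candidates. Let $C$ be the first candidate that minimizes $|C(\varphi)-\alpha|$, and let $g_\alpha(z)$ be $C(\varphi+\pi/2)$ clipped to $[-2B,2B]$. The queries do not depend on $\alpha$, and by Lemma~\ref{lem:stop} there are $L^{O(1)}$ of them.

Fix examples for which Lemma~\ref{lem:lists} supplies $q$. Let $\alpha$ be the index nearest to $q(b)$, and let $z$ be Gaussian. Every $u(\theta)$ is Gaussian, and $q\circ u$ is a trigonometric polynomial of degree at most $d$. The interpolation kernels for equally spaced angles are bounded by $1$. So with probability $1-O(d\eta)$ we have $|q(b)|,|q(z)|\le2B$, and some candidate is uniformly within $(2d+1)B^2\beta$ of $q\circ u$. Since $u(\varphi)=b$, the chosen candidate then satisfies $|C(\varphi)-q(b)|\le B^3\beta$.

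By rotation invariance, the function $u$ is independent of $\varphi$, and so are the candidates. Let $\kappa=\eta2^{-3L^3}$. For a candidate $C'\ne q\circ u$, the function $e^{id\theta}(C'-q\circ u)(\theta)$ is a nonzero polynomial of degree at most $2d$ in $e^{i\theta}$. With probability $1-O(d\eta)$, the point $e^{i\varphi}$ is at distance at least $\kappa$ from all roots of all these polynomials. Fact~\ref{fact:far} then gives
\[|C(\varphi+\pi/2)-q(z)|\le(1+2/\kappa)^{2d}B^3\beta=2^{O(L^4)}\beta\le2^{-L^4}.\]
The total failure probability over the seed and $z$ is $O(L^{-6})$. The index $\alpha$ does not depend on $z$. By Markov's inequality, all but an $o(1)$ fraction of seeds fail on Gaussian measure at most $L^{-5}$.
\end{proof}

\subsection{A technical point: Removing the margin by smoothing}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Let $\wt(p)=1$, fix $x\in[-\frac12,\frac12]^n$, and put $p_x(u)=p(x+\nu u)$. Inverting the substitution shows that $\wt(p_x)\ge(\nu/2)^d$. The orthonormal Legendre polynomial of degree $k$ has weight at most $5^k$. So the $L^2$ norm of $p_x$ under the uniform distribution on $[-1,1]^n$ is at least $(\nu/(10(n+1)))^d$.

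Let $L'=\max\{L_0,d,1/\eps,\log(n/\nu)\}$ and $\gamma=(2^{-L'}\nu/(10(n+1)))^d$. By Theorem~\ref{thm:cw}, $\Pr_{\calD}[|p|<\gamma]=O(d2^{-L'})$. Run $\calT$ with this $\gamma$. It uses $\mathrm{poly}(L')$ queries and examples, so conditioning $\calD$ on $|p|\ge\gamma$ changes its acceptance probability by $o(1)$. This gives completeness. Soundness holds for every distribution.
\end{proof}

\section{Precision is necessary: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{The hard instances}

Write points of $\R^n$ as $(x,t)\in\R^{n-1}\times\R$. Let $\mathcal P$ be the space of polynomials of degree at most $d$ in $x$, with the Euclidean norm $\|\cdot\|$ on coefficients. Fix a finite set $X\subset[-1,1]^{n-1}$ with
\begin{equation}\label{eq:X}
|X|\ge50N\ln(17d|X|),
\end{equation}
and a map $\pi:\R^{n-1}\to X$ that is the identity on $X$.

\begin{definition}
For $x_1,\dots,x_T\in X$ let
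\[\Delta(x)=\max\{|g(x)|:g\in\mathcal P,\ \|g\|\le1,\ g(x_1)=\dots=g(x_T)=0\}.\]
The tuple is \emph{$A$-isolated} if for every $y:X\to[0,1]$ there is $I\in\mathcal P$ with $\|I\|\le A$ and $|I(x)-y(\pi(x))|\le A\,\Delta(x)$ for all $x\in\R^{n-1}$.
\end{definition}

\testbox{Hard instances for $Q$ queries and a parameter $A\ge1$}{
Set $\nu=1/(100N)$, $\kappa=\nu/(100A2^Q)$ and $\delta=\kappa/(24d)$.
\begin{enumerate}
\item Draw $w\in\mathcal P$ with independent $N(0,\nu^2)$ coefficients. For each $x\in X$, independently draw $y(x)$ uniformly from $\{j/(8d):1\le j\le8d\}$.
\item In the YES case put $h=w$. In the NO case put $h=w+\kappa\,(y\circ\pi)$.
\item Let $f(x,t)=\sign(t-h(x))$. Let $\calD$ be the law of $(x,h(x)+b\delta)$ for uniform $x\in X$ and uniform $b\in\{-1,1\}$.
\end{enumerate}}

By Markov's inequality, $\wt(w)\le1/2$ with probability at least $0.98$. In that event $\calD$ is supported on $[-1,1]^n$, and in the YES case $f$ is a degree-$d$ PTF with margin $\delta/2\ge1/(10^6dNA2^Q)$.

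\begin{lemma}[Farness]\label{lem:farness}
In the NO case, $f$ is $1/4$-far from all degree-$d$ PTFs with probability at least $0.99$.
\end{lemma}
\begin{proof}
Fix $w$. Above each $x\in X$ there are $8d$ possible pairs of support points, and they span disjoint intervals. By the Sauer--Shelah lemma, degree-$d$ PTFs label these $16d|X|$ points in at most $(17d|X|)^N$ ways. Fix one such PTF $\sign(p)$. If it labels the lower point of a pair $-1$ and the upper point $1$, then $p(x,\cdot)$ is nonzero and has a root in that interval. This happens for at most $d$ pairs above each $x$.

So the pair chosen by $y(x)$ is labeled correctly with probability at most $1/8$, independently for each $x$. More than a quarter of the chosen pairs are labeled correctly with probability at most $e^{-|X|/24}$. By \eqref{eq:X} and a union bound, with probability at least $0.99$ every PTF errs on measure at least $3/8$.
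\end{proof}

\begin{lemma}[Indistinguishability]\label{lem:indist}
Suppose that $T$ independent uniform points of $X$ are $A$-isolated with probability at least $0.9$. Then for $\gamma\le1/(10^6dNA2^Q)$ there is no $(1/4,\gamma)$-tester with $T$ examples and $Q$ queries.
\end{lemma}
\begin{proof}
A tester would accept with probability more than $0.65$ in the YES case and, by Lemma~\ref{lem:farness}, less than $0.37$ in the NO case. We show that these probabilities differ by at most $0.11$.

We may assume that the tester draws its examples first. Fix its coins, the function $y$, and the points $x_i$ and signs $b_i$ of the examples. Assume that the tuple is $A$-isolated, and let $I$ correspond to $y$. In the NO case $h=w'+\kappa(y\circ\pi-I)$, where $w'=w+\kappa I$. The laws of $w'$ and $w$ are within $\kappa A/\nu$ in total variation. At this cost, we may compare $h=w$ with $h=w+\kappa(y\circ\pi-I)$ for the same $w$.

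Since $\Delta(x_i)=0$, the two choices give the same examples. Condition on $w(x_1),\dots,w(x_T)$. The tester is now a fixed decision tree with fewer than $2^Q$ query nodes. Consider a node that queries $(x,t)$. If $\Delta(x)=0$, the two answers agree. Otherwise they can differ only if $|t-w(x)|\le\kappa A\Delta(x)$. The conditional law of $w(x)$ is normal with standard deviation $\nu\Delta(x)$, so this has probability at most $\kappa A/\nu$. The total difference is at most $0.1+2^Q\kappa A/\nu=0.11$.
\end{proof}

\subsection{Constructing isolated tuples}

\paragraph{Proof of Theorem~\ref{thm:lower}(ii):}
It suffices to treat $\eps=1/4$. Let $X=\{-1,1\}^{n-1}$, and let $\pi$ take the sign of each coordinate. Since $N\le(101e)^{n/100}$, condition \eqref{eq:X} holds for large $n$.

Let $N_1=\binom{n-1}{d-1}$ and $1\le T\le\sqrt{N_1}/7$. Evaluate the $N_1$ multilinear monomials of degree $d-1$ at each $x_i$, and normalize the resulting vectors. Their Gram matrix $M$ satisfies $\E\|M-\mathrm{Id}\|_F^2\le T^2/N_1$. So with probability at least $0.9$ its eigenvalues are all at least $1/2$. In that case there are polynomials $\phi_i$ of degree $d-1$ with $\|\phi_i\|\le1$, $\phi_i(x_i)=1$, and $\phi_i(x_j)=0$ for $j\neq i$.

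The polynomials $\sum_i\phi_i-1$ and $\phi_i(x)\cdot(x-x_i)_l$, for each coordinate $l$, lie in $\mathcal P$ and vanish at all the $x_j$. Their norms are at most $T+1$ and $2$. If $x_i\ne\pi(x)$, then some coordinate of $x-x_i$ has absolute value at least $1$, and so $|\phi_i(x)|\le2\Delta(x)$. For $I=\sum_iy(x_i)\phi_i$ we have
\[I(x)-y(\pi(x))=\sum_{i:\,x_i\ne\pi(x)}\big(y(x_i)-y(\pi(x))\big)\phi_i(x)+y(\pi(x))\Big(\sum_i\phi_i(x)-1\Big).\]
Hence the tuple is $4T$-isolated. Take $Q=T\le\frac14\log(1/\gamma)$. Then $T2^T\le\gamma^{-1/2}$, and $4\cdot10^6dN\le n^{2d}\le\gamma^{-1/2}$. So Lemma~\ref{lem:indist} rules out a tester with $T$ examples and $T$ queries. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}(i):}
Let $T=\binom{n-1+d}{d}-n\ge N/4$. Choose $X$ at random from $[-1,1]^{n-1}$, large enough for \eqref{eq:X}. Almost surely, every set of at most $T$ of its points satisfies the conclusion of Theorem~\ref{thm:trisecant} with $k=n-1$. Let $\pi$ send each point to a nearest point of $X$.

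Fix a tuple from $X$. Given $y$, let $I\in\mathcal P$ be the polynomial of least norm with $I(x_i)=y(x_i)$ for all $i$. In this paragraph only, constants may depend on $X$, $n$ and $d$, but not on $x$ or $y$. We have $\|I\|=O(1)$. In a small neighborhood of $x_i$ we have $\pi(x)=x_i$, so $|I(x)-y(\pi(x))|=O(\|x-x_i\|)$. There the rank condition gives $\Delta(x)=\Omega(\|x-x_i\|)$. Outside these neighborhoods, $|I(x)-y(\pi(x))|=O((1+\|x\|)^d)$. There $\Delta(x)=\Omega((1+\|x\|)^d)$, by compactness of projective space and the absence of other common zeros. There are finitely many tuples, so all of them are $A$-isolated for one finite $A$.

A tester for all PTFs is an $(\eps,\gamma)$-tester for every $\gamma$. By Lemma~\ref{lem:indist}, for $\eps=1/4$ it needs more than $T$ examples, whatever the value of $Q$. For smaller $\eps$, run a tester that uses $s$ examples on the mixture that gives weight $4\eps$ to $\calD$ and the rest to the origin. A function that is $1/4$-far under $\calD$ is $\eps$-far under the mixture. Constantly many repetitions and Markov's inequality give a tester for distance $1/4$ with $O(\eps s)$ examples. Hence $s=\Omega(N/\eps)$. \qed

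\section{Conclusion}

We have shown that the cost of distribution-free testing of low-degree PTFs is determined, up to a polynomial, by the smaller of two quantities: the number of coefficients and the number of bits of margin. With unbounded precision, testing is as expensive as learning. With $\mathrm{poly}(d,\log n)$ bits it is exponentially cheaper.

Several questions remain. Our tester has two-sided error and enumerates exponentially long lists, and it would be interesting to obtain one-sided error or polynomial running time. The true exponent of $\log(1/\gamma)$ is open. The tester also relies on real-valued query points, so it says nothing about the model in which queries are confined to the Boolean hypercube.

\appendix
\section{Probability inequalities}

\begin{theorem}[Carbery and Wright \cite{CW}]\label{thm:cw}
Let $\mu$ be a log-concave probability measure with a density on $\R^l$, and let $H\ne0$ be a real polynomial of degree at most $k\ge1$. For all $t>0$,
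\[\Pr_{x\sim\mu}\big[|H(x)|\le t^k\|H\|_{L^2(\mu)}\big]=O(kt).\]
\end{theorem}

The following bound is Pinsker's inequality applied to the formula for the relative entropy of two normal distributions.

\begin{fact}\label{fact:tv}
If $\|V-\mathrm{Id}\|_F\le1/2$, the total variation distance between $N(v,V)$ and $N(0,\mathrm{Id})$ is $O(\|v\|+\|V-\mathrm{Id}\|_F)$. If $V=\mathrm{Id}$, it is at most $\|v\|/2$.
\end{fact}

\end{document}
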